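\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Trace estimation at the optimal rate with tensor train\\ random vectors of rank $d-1$}
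\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The trace of a positive semidefinite matrix acting on tensors of order $d$ can be estimated from its products with Gaussian random tensor train (TT) vectors. For relative accuracy $\eps$, the known guarantees require either $\bigO(\eps^{-2})$ products at TT rank $d-1$, or a TT rank that grows with $\eps^{-1}$, or a decaying spectrum. This work shows that none of these concessions is necessary. We construct an unbiased estimator that uses $\ell$ non-adaptive products with Gaussian random TT vectors of ranks at most $d-1$ and has variance $\bigO(\trace(A)^2/\ell^2)$ for every positive semidefinite matrix $A$. The constant is absolute. Consequently, $\bigO(\eps^{-1}\log(1/\delta))$ products give relative accuracy $\eps$ with probability $1-\delta$. The dependence on $\eps$ is optimal among non-adaptive methods, even with unstructured vectors. The estimator builds control variates from low-rank approximations of the partial traces of $A$. Low-rank deflation of $A$ alone, as in Hutch++ and Nystr\"om++, cannot attain this rate at such TT ranks.
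\end{abstract}

\section{Introduction}
\label{sec:intro}

Partition functions, log-determinants and eigenvalue counts are traces of matrices that are too large to be formed, but can be applied to vectors. Given such a symmetric positive semidefinite (PSD) matrix $A\in\R^{N\times N}$, one seeks an estimate $\widehat{\trace}(A)$ with
\begin{equation}
    \label{eq:goal}
    \PP{|\widehat{\trace}(A)-\trace(A)|\le\eps\trace(A)}\ge 1-\delta
\end{equation}
from few matrix-vector products. The Girard--Hutchinson estimator \cite{Girard89,Hutchinson89} averages quadratic forms $\omega^TA\omega$, and it achieves \eqref{eq:goal} with $\bigO(\eps^{-2}\log(1/\delta))$ Gaussian vectors $\omega$. Hutch++ \cite{MMMW21} and Nystr\"om++ \cite{PCK22} first subtract a low-rank approximation of $A$. For fixed $\delta$ they need only $\bigO(\eps^{-1})$ products. In the worst case, every algorithm that chooses its vectors non-adaptively needs $\Omega(\eps^{-1})$ products \cite{MMMW21}.

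We are concerned with $N=n^d$, where an unstructured vector cannot even be stored. Kronecker products of $d$ random vectors are cheap, but they can lead to a variance that is exponential in $d$ \cite{MeyerAvron}. Gaussian random tensor train (TT) vectors \cite{Oseledets11,RR20} avoid this growth. Bujanovi\'c, Kressner and Oli\'c \cite{BKO26} proved that TT rank $d-1$ and $\bigO(\eps^{-2}\log(1/\delta))$ samples suffice for \eqref{eq:goal}. For Nystr\"om++ at the same rank they obtained $\bigO(\eps^{-1})$ samples, provided that the largest $\bigO(\eps^{-1})$ eigenvalues carry a $1-\bigO(\sqrt\eps)$ fraction of the trace. Concurrently, Cama\~no, Epperly, Meyer and Tropp \cite[Theorem~1.2]{CEMT26} proved a variance bound which, for TT rank $\chi\ge d-1$, gives
$$
    \Var[\omega^TA\omega]=\bigO\Big(\|A\|_F^2+\frac d\chi\trace(A)^2\Big).
$$
They also obtained the rate $\bigO(\eps^{-1})$ for Nystr\"om++ without a spectral assumption. This route requires a TT rank of order $d/\eps$; see Proposition~\ref{prop:deflation} below. Related guarantees for block TT sketches are given in \cite{CDF26}. These results leave open whether the optimal rate is available for all PSD matrices at the rank that suffices for the Girard--Hutchinson estimator.

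We show that it is. Theorem~\ref{tm:main} gives an estimator based on $\ell$ non-adaptive products with Gaussian random TT vectors of ranks at most $d-1$ such that
$$
    \EE[\widehat{\trace}_\ell(A)]=\trace(A),\qquad
    \Var[\widehat{\trace}_\ell(A)]\le\frac{C}{\ell^2}\trace(A)^2
$$
for every PSD matrix $A$, with an absolute constant $C$. Hence $\bigO(\eps^{-1}\log(1/\delta))$ products suffice for \eqref{eq:goal}. This improves the sample complexity of \cite{BKO26} by a factor of order $\eps^{-1}$, with no spectral condition and no increase of the rank. Some of our vectors have lowered ranks at randomly selected positions. If all vectors must be independent and of rank exactly $d-1$, as in \cite{BKO26}, the same proof gives $\bigO(\eps^{-1}\log^3(d)\log(1/\delta))$ products. Like Nystr\"om++, the estimator uses the whole vectors $A\omega$. Our results count matrix-vector products; we do not bound the cost of processing them.

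The starting point is that the variance of $\omega^TA\omega$ is governed by the Frobenius norms of all partial traces of $A$. For Kronecker vectors this is due to Meyer and Avron \cite{MeyerAvron}, and the fourth moments of Gaussian TT vectors were computed in \cite{CEMT26}. We therefore apply the principle behind Hutch++ to all partial traces at once. Randomized estimators for a single partial trace were studied in \cite{ChenCheng22,ChenEtAl23}. Here one set of products, whose size depends on neither $n$ nor $d$, has to serve all of them. We use Hoeffding's decomposition \cite{Hoeffding48} to define control variates, and we refine them in rounds as in sequential Monte Carlo \cite{Halton62}. The main new ingredient is a range finder that treats only a few randomly selected partial traces directly and transfers the result to most others.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:cv} introduces the control variates and bounds their second moments. Section~\ref{sec:range} constructs the range finder. Section~\ref{sec:main} assembles the estimator, proves the main theorem and compares it with low-rank deflation.

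\section{Preliminaries on Gaussian random TT vectors and partial traces}
\label{sec:prelim}

Throughout, $d\ge2$, $N=n^d$, the matrix $A\in\R^{N\times N}$ is PSD, and
$$
    r:=d-1.
$$
We write $[k]=\{1,\dots,k\}$, and $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. Matrix inner products are Frobenius inner products. All projectors are orthogonal, and $P^\perp=I-P$.

\begin{definition}
Let $r_1,\dots,r_{d-1}$ be positive integers and $r_0=r_d=1$. A Gaussian random TT vector $\omega\in\R^N$ with ranks $r_1,\dots,r_{d-1}$ has the entries
$$
    \omega_{i_1,\dots,i_d}=\frac1{\sqrt{r_1\cdots r_{d-1}}}\sum_{\alpha_0,\dots,\alpha_d}\ \prod_{k=1}^d\Omega^{[k]}_{\alpha_{k-1},i_k,\alpha_k},
$$
where all entries of the cores $\Omega^{[k]}\in\R^{r_{k-1}\times n\times r_k}$ are independent standard normal random variables. It has rank $\chi$ if $r_1=\dots=r_{d-1}=\chi$.
\end{definition}

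We call $k\in[r]$ the \emph{bond} between the modes $k$ and $k+1$. For $S\subseteq[d]$, let $\partial S$ be the set of bonds that join a mode in $S$ to a mode in $S^c$, and put
$$
    b(S)=|\partial S|,\qquad w(S)=r^{-b(S)}.
$$
Every set of bonds equals $\partial S$ for exactly two sets $S$. Therefore
\begin{equation}
    \label{eq:weights}
    \sum_{S\subseteq[d]}a^{b(S)}w(S)=2(1+a/r)^r\le2e^a\qquad\text{for }a>0.
\end{equation}

Let $\HH_S=\bigotimes_{k\in S}\R^n$, with $\HH_\emptyset=\R$. Tensor factors are always placed in their natural order. For $S\subseteq T$ and a matrix $B$ on $\HH_T$, the \emph{partial trace} $\trace_{T\setminus S}B$ is the matrix on $\HH_S$ with $\trace(C\trace_{T\setminus S}B)=\trace((C\otimes I)B)$ for all $C$. We write
$$
    A_S=\trace_{S^c}A.
$$
Every $A_S$ is PSD and has trace $\trace(A)$. In particular, $A_\emptyset=\trace(A)$.

For $\theta>0$, let $\nu(B,\theta)$ be the number of singular values of $B$ that exceed $\theta$. We will often use
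\begin{equation}
    \label{eq:count}
    \nu(B+B',\theta+\theta')\le\nu(B,\theta)+\nu(B',\theta'),\qquad
    \nu(B,\theta)\le\|B\|_F^2/\theta^2,
\end{equation}
the first of which is Weyl's inequality. If $B$ is PSD, then also $\nu(B,\theta)\le\trace(B)/\theta$. For a subspace $\VV\subseteq\HH_S$ with projector $P$, the number of large directions of $A_S$ that $\VV$ misses is measured by
$$
    \mu_S(\VV,\theta):=\nu(P^\perp A_SP^\perp,\theta)=\nu(A_S^{1/2}P^\perp A_S^{1/2},\theta).
$$
This number does not increase when $\VV$ or $\theta$ is enlarged.

\section{Girard--Hutchinson estimation with partial trace control variates}
\label{sec:cv}

Let $X=(X_S)_{S\subseteq[d]}$ be a family of symmetric matrices, with $X_S$ acting on $\HH_S$. We regard $X_S$ as an approximation of $A_S$; the $X_S$ need not be the partial traces of one matrix. The error of the family is
\begin{equation}
    \label{eq:err}
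    \Err(X)=\sum_{S\subseteq[d]}7^{b(S)}w(S)\|\Delta_S\|_F^2,\qquad \Delta_S=A_S-X_S.
\end{equation}
Whenever such a family is given, it is treated as deterministic and all random vectors are drawn afresh.

Let $\omega$ be a Gaussian random TT vector, and let $\EE_k$ be the expectation over its $k$th core. The matrix $\omega\omega^T$ is a multilinear function of the $d$ \emph{doubled cores}, whose entries are $\Omega^{[k]}_{\alpha,i,\beta}\Omega^{[k]}_{\alpha',i',\beta'}$. The operator $\EE_k$ replaces such an entry by $\delta_{\alpha\alpha'}\delta_{ii'}\delta_{\beta\beta'}$. Hence $\EE[\omega\omega^T]=I$, and for $S\subseteq T$ we can define a random matrix $Z_{S,T}$ on $\HH_T$ by
$$
    Z_{S,T}\otimes I=\Big(\prod_{k\notin T}\EE_k\prod_{k\in T\setminus S}(\mathrm{Id}-\EE_k)\Big)[\omega\omega^T].
$$
It is an explicit function of the cores. The matrix
\begin{equation}
    \label{eq:G}
    G_S(\omega)=\trace_{S^c}\big((A\omega)\omega^T\big)-\sum_{T\supseteq S}\trace_{T\setminus S}(X_TZ_{S,T})
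\end{equation}
can thus be computed, for all $S$ at once, from $X$, the cores and the single product $A\omega$. For independent copies $\omega_1,\dots,\omega_m$ of $\omega$, we set
\begin{equation}
    \label{eq:Y}
    Y_S=X_S+\frac1m\sum_{i=1}^mG_S(\omega_i).
\end{equation}
These matrices are not symmetric in general. For $X=0$, the number $Y_\emptyset$ is the Girard--Hutchinson estimator.

\subsection{Moment bounds}

For $\pi\in\{0,1,2\}^d$ and $S\subseteq[d]$, define
$$
    J(\pi)=\{k:\pi_k\ne0\},\qquad
    u(\pi)=\prod_{k:\ \pi_k\ne\pi_{k+1}}\frac1{r_k},\qquad
    \sigma_S^2=\sum_\pi u(\pi)\|\Delta_{S\cup J(\pi)}\|_F^2.
$$

\begin{lemma}
\label{lemma:moments}
The matrices \eqref{eq:Y} have the following properties:
\begin{itemize}
    \item[(a)] $\EE[Y_S]=A_S$;
    \item[(b)] $\rank(Y_S-X_S)\le m\prod_{k\in\partial S}r_k$;
    \item[(c)] $\EE\|(Y_S-A_S)C\|_F^2\le\sigma_S^2\|C\|_F^2/m$ for every fixed matrix $C$ with columns in $\HH_S$.
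\end{itemize}
\end{lemma}

\begin{proof}
Expanding $\prod_{k\notin S}(\EE_k+(\mathrm{Id}-\EE_k))$ gives $\omega\omega^T=\sum_{T\supseteq S}Z_{S,T}\otimes I$. Since $\trace_{T^c}(A(Z\otimes I))=A_TZ$, it follows that
\begin{equation}
    \label{eq:G2}
    G_S(\omega)=\sum_{T\supseteq S}\trace_{T\setminus S}(\Delta_TZ_{S,T}).
\end{equation}

(a) We have $\EE[Z_{S,S}]=I$ and $\EE[Z_{S,T}]=0$ for $T\ne S$. Thus $\EE[G_S(\omega)]=\Delta_S$.

(b) Cutting the bonds in $\partial S$ gives $\omega=\sum_\alpha x_\alpha\otimes y_\alpha$ with $\prod_{k\in\partial S}r_k$ terms. Here $x_\alpha\in\HH_S$ depends only on the cores in $S$, and $y_\alpha$ only on the other cores. Hence $Z_{S,T}=\sum_{\alpha,\beta}x_\alpha x_\beta^T\otimes C_{\alpha\beta}$ for suitable matrices $C_{\alpha\beta}$. By \eqref{eq:G2}, the matrix $G_S(\omega)$ annihilates every vector that is orthogonal to all $x_\beta$.

(c) By (a) and independence, it suffices to prove $\EE\|G_S(\omega)x\|_2^2\le\sigma_S^2$ for a unit vector $x$. Different terms of \eqref{eq:G2} are orthogonal in $L_2$: if $k\in T\setminus T'$, then $\EE_k[Z_{S,T}]=0$, while $Z_{S,T'}$ does not depend on the $k$th core. So we may treat each $T$ separately.

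Let $F$ be a fixed matrix on $\HH_T$. We evaluate $\EE[\trace(FZ_{S,T})^2]$ core by core with Wick's formula. Label the pairings $(12)(34)$, $(13)(24)$, $(14)(23)$ of the four factors from core $k$ by $\pi_k=0,1,2$. For $k\notin T$, the doubled core is replaced by its mean, which leaves only $\pi_k=0$. For $k\in T\setminus S$ it is centered, which leaves $\pi_k\in\{1,2\}$. For $k\in S$ all three pairings occur. Together, these conditions say that $S\cup J(\pi)=T$. Summing over the four indices of bond $k$ gives $r_k^2$ if $\pi_k=\pi_{k+1}$, and $r_k$ otherwise, while the normalization contributes $r_k^{-2}$. Therefore
$$
    \EE[\trace(FZ_{S,T})^2]=\sum_{\pi:\ S\cup J(\pi)=T}u(\pi)\langle F_\pi,F'_\pi\rangle
    \le\sum_{\pi:\ S\cup J(\pi)=T}u(\pi)\|F_\pi\|_F^2,
$$
where $F_\pi=\trace_{T\setminus J(\pi)}F$, and $F'_\pi$ arises from $F_\pi$ by exchanging the row and column index in each mode with $\pi_k=2$.

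The $i$th entry of $\trace_{T\setminus S}(\Delta_TZ_{S,T})x$ equals $\trace(F^iZ_{S,T})$ with $F^i=(xe_i^T\otimes I)\Delta_T$. Note that $T\setminus J(\pi)\subseteq S$. Let $a$, $c$, $f$ be multi-indices for the modes in $T\setminus J(\pi)$, $S\cap J(\pi)$, $T\setminus S$, respectively. Then
$$
    (F^i_\pi)_{(c,f),(c',f')}=\sum_ax_{a,c}\,(\Delta_T)_{(i,f),(a,c',f')}.
$$
The Cauchy--Schwarz inequality in $a$ yields $\sum_i\|F^i_\pi\|_F^2\le\|\Delta_T\|_F^2$. Summation over $\pi$ and $T$ completes the proof.
\end{proof}

\subsection{Averaging over the partial traces}

The noise level $\sigma_S^2$ involves the errors at all supersets of $S$. On average, it is controlled by $\Err(X)$.

\begin{lemma}
\label{lemma:noise}
Suppose that $\sum_{k\in[r]}1/r_k\le2$. Let $v_1,\dots,v_r\ge0$ have sum at most $1$, and put $v(S)=\prod_{k\in\partial S}v_k$. Then
$$
    \sum_Sv(S)\sigma_S^2\le6e^5\sum_T\|\Delta_T\|_F^2\prod_{k\in\partial T}\Big(v_k+\frac2{r_k}\Big).
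$$
In particular, for vectors of rank $r$,
\begin{equation}
    \label{eq:noise}
    \sum_Sw(S)\sigma_S^2\lesssim\Err(X).
\end{equation}
\end{lemma}

\begin{proof}
The coefficient of $\|\Delta_T\|_F^2$ on the left is the sum of $v(S)u(\pi)$ over all pairs with $S\cup J(\pi)=T$. A pair $(S,\pi)$ is determined by its state at mode $1$, for which there are six choices, and by its changes across the bonds. The possibilities at bond $k$ have total weight $a_k=(1+v_k)(1+2/r_k)$. At a bond in $\partial T$, at least one of $S$ and $\pi$ must change, which leaves the weight $a_k-1\le(v_k+2/r_k)a_k$. The first claim follows from $\prod_ka_k\le e^5$. For \eqref{eq:noise}, take $v_k=1/r$.
\end{proof}

\section{Range finding for all partial traces}
\label{sec:range}

In this section, $\trace(A)=1$ and $0<\theta\le1$. We seek small subspaces that capture the eigenvalues of $A_S$ above the level $\theta$, for most $S$. In analogy with the randomized range finder \cite{HMT11}, one could take the range of $Y_S$. Its dimension, however, grows with the ranks on $\partial S$, and hence with $d$. We will lower the ranks on a few random bonds, use the range of $Y_T$ only when $\partial T$ consists of such bonds, and infer subspaces for the remaining sets.

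\subsection{Transferring information between nested sets}

The following deterministic lemma makes this inference possible. The numbers $\phi_S$ in its proof are squared Bures distances, and their monotonicity is a form of the classical monotonicity of fidelity under partial traces \cite{Uhlmann76}.

\begin{lemma}
\label{lemma:transfer}
Let $\rho_S$, $S\subseteq[d]$, be positive definite matrices on $\HH_S$ such that $\trace_{S\setminus R}\rho_S\preceq\rho_R$ whenever $R\subseteq S$. Let $P_S$ be the spectral projector of $\rho_S$ for the eigenvalues larger than $1$. Then there are numbers $\phi_S\in[0,1]$ and symmetric matrices $W_S$ on $\HH_S$ with the following properties:
\begin{itemize}
    \item[(a)] $\phi_R\le\phi_S$ for $R\subseteq S$;
    \item[(b)] $\|W_S\|_2\le1$ and $\trace(W_S^2\rho_S)\le1/(4\theta)$;
    \item[(c)] for $R\subseteq S$ and $0\preceq H\preceq A_S$,
    $$
        \theta\,\nu(P_S^\perp H^{1/2},2\sqrt\theta)\le2(\phi_S-\phi_R)+2\|(W_R\otimes I)H^{1/2}\|_F^2.
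    $$
\end{itemize}
\end{lemma}

\begin{proof}
For $F\in\R^{N\times N}$, let $F^{(S)}$ be the unfolding that keeps the row indices of the modes in $S$ as row indices and turns all other indices into column indices. Then $F^{(S)}(F^{(S)})^T=\trace_{S^c}(FF^T)$. Put $\psi=A^{1/2}$, so that $\|\psi\|_F=1$. The set
$$
    \CC_S=\{F\in\R^{N\times N}:\ \trace_{S^c}(FF^T)\preceq\theta\rho_S\}
$$
is closed and convex, and it contains $0$. Let $F_S$ be its closest point to $\psi$ in the Frobenius norm, and let $\phi_S=\|\psi-F_S\|_F^2\in[0,1]$.

(a) For $R\subseteq S$, the assumption gives $\CC_S\subseteq\CC_R$. Hence $\langle\psi-F_R,F_S-F_R\rangle\le0$, which implies
\begin{equation}
    \label{eq:pyth}
    \|F_S-F_R\|_F^2\le\phi_S-\phi_R.
\end{equation}

(b) The constraint defining $\CC_S$ is convex with respect to the PSD order, and $F=0$ is strictly feasible. By the Karush--Kuhn--Tucker conditions \cite[Section~5.9]{BV04}, there is a multiplier $\Xi\succeq0$ on $\HH_S$ with
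$$
    \psi-F_S=(\Xi\otimes I)F_S,\qquad
    \theta\trace(\Xi\rho_S)=\trace((\Xi\otimes I)F_SF_S^T).
$$
The last expression equals $\langle\psi-F_S,F_S\rangle\le\|\psi\|_F^2/4=1/4$. Set $W_S=\Xi(I+\Xi)^{-1}$. Then $\|W_S\|_2\le1$ and $W_S^2\preceq\Xi$, which proves (b). Moreover, $\psi-F_S=(W_S\otimes I)\psi$.

(c) Since $H\preceq A_S=\psi^{(S)}(\psi^{(S)})^T$, there is a matrix $C$ with $\|C\|_2\le1$ and $\psi^{(S)}C=H^{1/2}$. Unfolding the identity $\psi=F_S+(F_R-F_S)+(W_R\otimes I)\psi$ and multiplying by $C$ gives
$$
    H^{1/2}=F_S^{(S)}C+\big[(F_R-F_S)^{(S)}C+(W_R\otimes I)H^{1/2}\big].
$$
The first term satisfies $\|P_S^\perp F_S^{(S)}C\|_2^2\le\theta\|P_S^\perp\rho_SP_S^\perp\|_2\le\theta$. By \eqref{eq:pyth}, the squared Frobenius norm of the bracket is at most the right-hand side of (c). Now apply \eqref{eq:count}.
\end{proof}

\subsection{A range finder with randomly lowered ranks}

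\begin{proposition}
\label{prop:range}
Let $K\ge2$, $m\ge1$ and $s\ge0$ be integers, and suppose that $\rank X_S\le mK$ for all $S$. From $m$ products with Gaussian random TT vectors of ranks at most $r$, one can compute subspaces $\VV_S\subseteq\HH_S$ for all $S$ with $b(S)\le s$, such that $\dim\VV_S\le mK^{6s+7}$ and
\begin{equation}
    \label{eq:range}
    \EE\sum_{b(S)\le s}w(S)\,\mu_S(\VV_S,5\theta)\lesssim\frac1{K\theta}+\frac{\Err(X)}{m\theta^3}.
\end{equation}
The distribution of the vectors does not depend on $A$ or $X$. If $K\ge r$, they are independent and of rank $r$.
\end{proposition}

\begin{proof}
Let $\Pi_S$ be the spectral projector of $A_S$ for the interval $(\theta,K\theta]$, and let $H_S=\Pi_SA_S$. Denote the projector onto $\VV_S$ by $P_S$, and put
$$
    f(S)=\theta\,\nu(P_S^\perp H_S^{1/2},2\sqrt\theta)\le\tfrac14\|P_S^\perp H_S^{1/2}\|_F^2\le1.
$$
The matrix $A_S-H_S$ has at most $1/(K\theta)$ eigenvalues above $\theta$. Thus \eqref{eq:count} gives $\theta\mu_S(\VV_S,5\theta)\le1/K+f(S)$. In view of \eqref{eq:weights}, it suffices to achieve
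\begin{equation}
    \label{eq:target}
    \EE\sum_{b(S)\le s}w(S)f(S)\lesssim\frac1K+\frac{\Err(X)}{m\theta^2}.
\end{equation}

For any fixed choice of ranks, form the matrices $Y_T$ from $m$ independent vectors. Let $Q_T$ be the projector onto the range of $Y_T$, and let $\eta_T=\|Q_T^\perp H_T^{1/2}\|_F^2$. We have $Q_T^\perp H_T^{1/2}=Q_T^\perp(A_T-Y_T)(H_T^\dagger)^{1/2}$. Also $\trace(H_T^\dagger)\le\theta^{-2}$, because $H_T$ has at most $1/\theta$ nonzero eigenvalues, each larger than $\theta$. Lemma~\ref{lemma:moments}(c) gives
\begin{equation}
    \label{eq:eta}
    \EE[\eta_T]\le\frac{\sigma_T^2}{m\theta^2}.
\end{equation}
If $K\ge r$, we use rank $r$ and take $P_S=Q_S$. Then $\dim\VV_S\le m(K+K^s)$ by Lemma~\ref{lemma:moments}(b), and \eqref{eq:target} follows from \eqref{eq:eta} and \eqref{eq:noise}. From now on, let $K<r$.

\medskip
\emph{Step 1: Choice of the ranks.}
Partition the $r$ bonds into $K$ consecutive blocks $\BB_1,\dots,\BB_K$ of sizes $\lfloor r/K\rfloor$ or $\lceil r/K\rceil$. These sizes lie between $r/(2K)$ and $2r/K$. From each block draw $K^2$ bonds, independently and uniformly with replacement. Set $r_k=\min\{r,K^3\}$ if bond $k$ has been drawn, and $r_k=r$ otherwise. All $m$ vectors use these ranks. As at most $K^3$ bonds are drawn, $\sum_k1/r_k\le2$.

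If the bond $k\in\BB_a$ has been drawn $z_k$ times, let
$$
    v_k=\frac{|\BB_a|}r\cdot\frac{z_k}{K^2}.
$$
Then $\sum_kv_k=1$. A drawn bond has $v_k\ge1/(2K^3)$, so $1/r_k\le1/r+2v_k$ for all $k$. For $i$ distinct bonds of $\BB_a$, the product of the $z_k$ has mean $K^2(K^2-1)\cdots(K^2-i+1)/|\BB_a|^i$. Hence $\EE\prod_{k\in D}v_k\le r^{-|D|}$ for every set $D$ of bonds. Expanding the product, we obtain
$$
    \EE\prod_{k\in\partial T}\Big(v_k+\frac2{r_k}\Big)\le\EE\prod_{k\in\partial T}\Big(5v_k+\frac2r\Big)\le\Big(\frac7r\Big)^{b(T)}.
$$
We apply \eqref{eq:eta} and Lemma~\ref{lemma:noise} conditionally on the draws and conclude that
\begin{equation}
    \label{eq:gridnoise}
    \EE\sum_Tv(T)\eta_T\lesssim\frac{\Err(X)}{m\theta^2}.
\end{equation}

\medskip
\emph{Step 2: Choice of the subspaces.}
Let $\GG$ consist of the sets $T$ with $b(T)\le s$ for which all bonds in $\partial T$ have been drawn. Then $|\GG|\le4K^{3s}$, and $\rank Q_T\le m(K+K^{3s})\le2mK^{3s+1}$ for $T\in\GG$. For every $S\subseteq[d]$, define
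$$
    \rho_S=n^{-|S|}I+K^2\sum_{T\in\GG,\ T\supseteq S}\trace_{T\setminus S}Q_T,
$$
and let $\VV_S$ be spanned by the eigenvectors of $\rho_S$ with eigenvalues larger than $1$. Then
$$
    \dim\VV_S\le\trace(\rho_S)\le1+8mK^{6s+3}\le mK^{6s+7}.
$$
Every superset of $S$ is a superset of each $R\subseteq S$. Hence the $\rho_S$ satisfy the assumption of Lemma~\ref{lemma:transfer}, which provides $\phi_S$ and $W_S$. These are used only in the analysis.

\medskip
\emph{Step 3: Decomposition into cells.}
There are at most $2r^2/K$ pairs of distinct bonds that share a block. The sets $S$ for which $\partial S$ contains a given pair have total weight $\sum w(S)\le2e/r^2$. Since $f\le1$, the sets with two boundary bonds in one block contribute at most $4e/K$ to \eqref{eq:target}.

We divide the remaining sets with $b(S)\le s$ into \emph{cells}. Two sets belong to the same cell if their boundaries meet the same blocks and either both or neither contain mode $1$. Let $c$ be a cell with block indices $a_1<\dots<a_j$, and write $j=j(c)$. Its members correspond bijectively to $\BB_{a_1}\times\dots\times\BB_{a_j}$, and its weight is
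$$
    w(c):=\sum_{S\in c}w(S)=\prod_{i=1}^j\frac{|\BB_{a_i}|}r\le\Big(\frac2K\Big)^j.
$$
Moving all boundary bonds as far inward, or as far outward, as their blocks allow gives members $c^-,c^+\in c$ with $c^-\subseteq S\subseteq c^+$ for all $S\in c$. By Lemma~\ref{lemma:transfer},
\begin{equation}
    \label{eq:split}
    f(S)\le2(\phi_{c^+}-\phi_{c^-})+2g_c(S),\qquad
    g_c(S):=\|(W_{c^-}\otimes I)H_S^{1/2}\|_F^2,\qquad S\in c.
\end{equation}

\medskip
\emph{Step 4: The first term in \eqref{eq:split}.}
This term vanishes for $j(c)=0$. For $j(c)=j\ge1$, shift each block index $a_i$ by one in the direction that enlarges the set. If the new indices lie in $[K]$ and are strictly increasing, they define a cell $\tilde c$ with the same membership of mode $1$, and $c^+\subseteq\tilde c^{\,-}$. Otherwise, we call $c$ \emph{terminal}. The shift is a translation of the index vector, so it arranges the cells into disjoint chains, each ending in a terminal cell. By Lemma~\ref{lemma:transfer}(a), the differences $\phi_{c^+}-\phi_{c^-}$ along a chain sum to at most $1$.

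In a terminal cell, some index equals $1$ or $K$, or exceeds the preceding index by at most $2$. Given the other $j-1$ indices, there are at most $2j$ choices for this one. So there are at most $4j\binom K{j-1}$ terminal cells with $j(c)=j$, and
\begin{equation}
    \label{eq:telescope}
    \sum_cw(c)(\phi_{c^+}-\phi_{c^-})\le\sum_{j\ge1}\Big(\frac2K\Big)^j\frac{4jK^{j-1}}{(j-1)!}=\frac{24e^2}K.
\end{equation}

\medskip
\emph{Step 5: The second term in \eqref{eq:split}.}
Fix a cell $c$ and write $W=W_{c^-}$ and $j=j(c)$. If $T\in c\cap\GG$, then $K^2\trace_{T\setminus c^-}Q_T\preceq\rho_{c^-}$, and Lemma~\ref{lemma:transfer}(b) gives $\|(W\otimes I)Q_T\|_F^2\le1/(4K^2\theta)$. We split $H_T^{1/2}=Q_TH_T^{1/2}+Q_T^\perp H_T^{1/2}$ and use $\|H_T\|_2\le K\theta$ and $\|W\|_2\le1$ to get
\begin{equation}
    \label{eq:ongrid}
    g_c(T)\le\frac1{2K}+2\eta_T,\qquad T\in c\cap\GG.
\end{equation}
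To pass from these sets to the whole cell, we need a bound that is uniform in $W$, because $W$ depends on the draws. It comes from the linear representation
\begin{equation}
    \label{eq:linear}
    g_c(S)=\trace\big((W^2\otimes I)\Pi_SA_S\big)=\big\langle(W^2\otimes I)A^{1/2},\,\xi(S)\big\rangle,\qquad
    \xi(S):=(\Pi_S\otimes I)A^{1/2}.
\end{equation}
Both arguments of the inner product have Frobenius norm at most $1$, and the map $\xi$ is deterministic.

For $\iota\in[K^2]^j$, let $T_\iota\in c\cap\GG$ be the set whose boundary bond in $\BB_{a_i}$ is draw number $\iota_i$ from that block. Each $T_\iota$ is uniformly distributed on $c$. Two sets $T_\iota$ and $T_{\iota'}$ are independent unless $\iota$ and $\iota'$ agree in some coordinate, which happens for a fraction at most $j/K^2$ of all pairs. Consequently,
$$
    D_c:=\frac1{|c|}\sum_{S\in c}\xi(S)-\frac1{K^{2j}}\sum_\iota\xi(T_\iota)
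    \qquad\text{satisfies}\qquad\EE\|D_c\|_F^2\le\frac j{K^2}.
$$
A set $T\in c$ occurs $\prod_{k\in\partial T}z_k=K^{2j}v(T)/w(c)$ times among the $T_\iota$. Hence \eqref{eq:ongrid} and \eqref{eq:linear} yield
$$
    \sum_{S\in c}w(S)g_c(S)\le w(c)\Big(\|D_c\|_F+\frac1{2K}\Big)+2\sum_{T\in c}v(T)\eta_T.
$$
We sum over the cells and take expectations. By \eqref{eq:weights}, we have $\sum_cw(c)(1+\sqrt{j(c)})\le2e^2$, so the first part is $\lesssim1/K$. The second part is bounded by \eqref{eq:gridnoise}. Together with \eqref{eq:split} and \eqref{eq:telescope}, this proves \eqref{eq:target}.
\end{proof}

\subsection{Reducing the dimension}

The subspaces of Proposition~\ref{prop:range} are still much larger than $1/\theta$. We shrink them by a noisy subspace iteration, in the spirit of \cite{HardtPrice14}, that halves the dimension at each step.

\begin{lemma}
\label{lemma:halving}
Let $1/\theta$, $q$ and $m$ be positive integers. Consider fixed subspaces $\VV_S\subseteq\HH_S$ with $\dim\VV_S\le2^{q+1}/\theta$. From $qm$ products with independent vectors of rank $r$, shared by all $S$, one can compute subspaces $\VV_S'\subseteq\VV_S$ such that $\dim\VV'_S\le2/\theta$ and, for every $\theta'>0$,
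$$
    \EE\,\mu_S(\VV'_S,\theta'+4q\theta)\le\mu_S(\VV_S,\theta')+\frac{5q\,\sigma_S^2}{m\theta^3}.
$$
\end{lemma}

\begin{proof}
We describe one step. Suppose that $\dim\VV\le4h$ for an integer $h\ge1/\theta$, and let $P$ be the projector onto $\VV$. Form $Y_S$ from $m$ new vectors. Let $\VV'\subseteq\VV$ be spanned by $2h$ leading left singular vectors of $PY_SP$, regarded as a map on $\VV$. If $\dim\VV\le2h$, take $\VV'=\VV$. Let $P'$ be the projector onto $\VV'$, and put
$$
    D=P-P',\qquad B=PA_SP,\qquad E=P(Y_S-A_S)P.
$$
Since $(P')^\perp=P^\perp+D$, the second formula for $\mu_S$ and \eqref{eq:count} give
\begin{equation}
    \label{eq:step}
    \mu_S(\VV',\theta'+4\theta)\le\mu_S(\VV,\theta')+\nu(DBD,4\theta).
\end{equation}

By Lemma~\ref{lemma:moments}(c) and Markov's inequality, the event $\|E\|_F^2>h\theta^2$ has probability at most $4\sigma_S^2/(m\theta^2)$. On this event we use $\nu(DBD,4\theta)\le1/\theta$. Outside it, $\nu(B+E,2\theta)\le1/\theta+h\le2h$, and therefore $\|D(B+E)\|_2\le2\theta$. Let $U$ be the spectral projector of $B$ for the eigenvalues above $\theta$. It does not depend on the new vectors, and its rank is at most $1/\theta$. In the decomposition
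$$
    DB=DBU^\perp+D(B+E)U-DEU,
$$
the first two terms have norms at most $\theta$ and $2\theta$. Hence $\nu(DBD,4\theta)\le\|EU\|_F^2/\theta^2$, and the mean of this bound is at most $\sigma_S^2/(m\theta^3)$. Altogether, $\EE\,\nu(DBD,4\theta)\le5\sigma_S^2/(m\theta^3)$. The lemma follows by applying \eqref{eq:step} with $h=2^{q-1}/\theta,\dots,2/\theta,1/\theta$.
\end{proof}

\section{Trace estimation at the optimal rate}
\label{sec:main}

Algorithm~\ref{alg:round} applies the range finder at a geometric sequence of levels $\theta_s$ and uses the result to improve the family $X$. Larger eigenvalues need fewer products, but they must be missed less often. We therefore let the batch size $m_s$ decrease and the number of blocks $K_s$ increase with $s$.

Let $M\ge4$ be a power of two, to be fixed later, and let $\kappa\in\{1,r\}$. The choice $\kappa=1$ gives the main result, while $\kappa=r$ ensures that no rank is lowered. For an integer $t\ge1$ and all $s\ge0$, set
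\begin{equation}
    \label{eq:parameters}
    \begin{gathered}
    \tau=2^{-t},\qquad L=48+\log_2M+7\lceil\log_2\kappa\rceil,\\
    \theta_s=16^s\tau,\qquad m_s=2^{-s}M/\tau,\qquad K_s=2^{8s+1}\kappa,\qquad q_s=L(s+1)^2.
    \end{gathered}
\end{equation}
For $s\le s_*:=\lfloor t/4\rfloor$, both $1/\theta_s$ and $m_s$ are positive integers.

\begin{algorithm}[ht]
    \caption{Round $t$ of the partial trace approximation}
    \label{alg:round}
    \begin{algorithmic}
        \State \textbf{Input:} PSD matrix $A$; family $X$; parameters \eqref{eq:parameters}.
        \State \textbf{Output:} New family $X'$.
        \For{$s=0,\dots,s_*$}
            \State Apply Proposition~\ref{prop:range} with $K=K_s$ and $m=m_s$ to the sets with $b(S)\le s$.
            \State Reduce the subspaces by Lemma~\ref{lemma:halving} with $(\theta,q,m)=(\theta_s,q_s,m_s)$; call the results $\VV_{S,s}$.
        \EndFor
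        \State Let $P_S$ be the projector onto $\sum_{s=b(S)}^{s_*}\VV_{S,s}$, with $P_S=0$ if $b(S)>s_*$.
        \State Form the matrices $Y_S$ in \eqref{eq:Y} from $m_0$ new vectors of rank $r$.
        \State \textbf{Return} $X'_S=Y_SP_S+P_SY_S^T-\frac12P_S(Y_S+Y_S^T)P_S$ for all $S$.
    \end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:round}
Suppose that $\trace(A)=1$ and $\rank X_S\le6/\tau$ for all $S$. Then Algorithm~\ref{alg:round} uses $\bigO(LM/\tau)$ products and returns symmetric matrices with $\rank X'_S\le6/\tau$ and
$$
    \EE\,\Err(X')\le C_1\Big(L^2\tau+\frac{L^3}M\Err(X)\Big).
$$
The constants are absolute; in particular, they do not depend on $M$ or $\kappa$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:range} applies because $m_sK_s\ge2M/\tau\ge6/\tau$. Lemma~\ref{lemma:halving} applies because $m_s\theta_s=8^sM$ and
$$
    \log_2\big(\theta_sm_sK_s^{6s+7}\big)=\log_2M+48s^2+65s+7+(6s+7)\log_2\kappa\le q_s.
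$$
The number of products is $m_0+\sum_{s\le s_*}(q_s+1)m_s\lesssim LM/\tau$. Moreover,
\begin{equation}
    \label{eq:dim}
    \rank P_S\le\sum_{s\ge b(S)}\frac2{\theta_s}\le\frac3{16^{b(S)}\tau},
\end{equation}
and $\rank X'_S\le2\rank P_S\le6/\tau$.

Writing $A_S-X'_S$ in block form with respect to $P_S$ and $P_S^\perp$ gives
\begin{equation}
    \label{eq:blocks}
    \|A_S-X'_S\|_F^2\le\|P_S^\perp A_SP_S^\perp\|_F^2+2\|(Y_S-A_S)P_S\|_F^2.
\end{equation}
The last batch is independent of $P_S$. By Lemma~\ref{lemma:moments}(c) and \eqref{eq:dim}, the second term has mean at most $6\cdot16^{-b(S)}\sigma_S^2/M$. By \eqref{eq:noise}, its contribution to $\EE\,\Err(X')$ is $\lesssim\Err(X)/M$.

For the first term, let $\lambda_s=9q_s\theta_s\ge5\theta_s+4q_s\theta_s$. Proposition~\ref{prop:range}, Lemma~\ref{lemma:halving} and \eqref{eq:noise} show that
\begin{equation}
    \label{eq:missed}
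    \EE\sum_{b(S)\le s}w(S)\,\mu_S(\VV_{S,s},\lambda_s)\lesssim\frac1{K_s\theta_s}+\frac{q_s\Err(X)}{m_s\theta_s^3},\qquad s\le s_*.
\end{equation}
The PSD matrix $P_S^\perp A_SP_S^\perp$ has trace at most $1<\lambda_{s_*+1}$. The squares of its eigenvalues in $[0,\lambda_{b(S)}]$ thus sum to at most $\lambda_{b(S)}$. For $b(S)\le s\le s_*$, at most $\mu_S(\VV_{S,s},\lambda_s)$ of its eigenvalues lie in $(\lambda_s,\lambda_{s+1}]$. Hence
$$
    \|P_S^\perp A_SP_S^\perp\|_F^2\le\lambda_{b(S)}+\sum_{s=b(S)}^{s_*}\lambda_{s+1}^2\,\mu_S(\VV_{S,s},\lambda_s),
$$
also when $b(S)>s_*$ and the sum is empty. We multiply by $7^{b(S)}w(S)$ and sum over $S$. Since $(b+1)^2\le4^b$, the terms $\lambda_{b(S)}$ contribute $\lesssim L\tau$ by \eqref{eq:weights}. For the other terms we use $7^{b(S)}\le7^s$, $\lambda_{s+1}\lesssim q_s\theta_s$ and \eqref{eq:missed}. Up to an absolute factor, their expected contribution is at most
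$$
    \sum_{s\ge0}\Big(q_s^2\,\frac{7^s\theta_s}{K_s}+q_s^3\,\frac{7^s\Err(X)}{m_s\theta_s}\Big)
    \le L^2\tau\sum_{s\ge0}(s+1)^4\Big(\frac7{16}\Big)^s+\frac{L^3\Err(X)}M\sum_{s\ge0}(s+1)^6\Big(\frac78\Big)^s.
$$
Both series converge.
\end{proof}

\paragraph{The trace estimator.}
Let $M$ be the smallest power of two with $M\ge4$ and $M\ge4C_1L^3$. It exists because $L$ depends only logarithmically on $M$, and it satisfies
\begin{equation}
    \label{eq:LM}
    L\lesssim\log(2\kappa),\qquad M\lesssim\log^3(2\kappa).
\end{equation}
Given a budget of $\ell$ products, start from $X^{(0)}=0$ and compute $X^{(t)}$ from $X^{(t-1)}$ by Algorithm~\ref{alg:round} for $t=1,\dots,t_*$. Here $t_*\ge0$ is the largest number of rounds that together use at most $\ell/2$ products. Then draw $m=\lceil\ell/2\rceil$ new vectors of rank $r$ and, with $X=X^{(t_*)}$ in \eqref{eq:G}, return
\begin{equation}
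    \label{eq:estimator}
    \widehat{\trace}_\ell(A):=Y_\emptyset=X_\emptyset+\frac1m\sum_{i=1}^mG_\emptyset(\omega_i).
\end{equation}
All ranks and vectors can be drawn before the first product is computed. No knowledge of $\trace(A)$ or of the spectrum is needed, since the levels $\theta_s$ enter the computation only through dimensions of subspaces. We can now prove the main result.

\begin{theorem}
\label{tm:main}
There is an absolute constant $C$ such that the following holds for all $n\ge1$, $d\ge2$, $\ell\ge1$ and every PSD matrix $A\in\R^{n^d\times n^d}$. The estimator \eqref{eq:estimator} is unbiased and uses at most $\ell$ non-adaptive matrix-vector products. Moreover:
\begin{itemize}
    \item[(a)] For $\kappa=1$, all vectors are Gaussian random TT vectors with ranks at most $d-1$, and
    $$
        \Var[\widehat{\trace}_\ell(A)]\le\frac C{\ell^2}\trace(A)^2.
    $$
    \item[(b)] For $\kappa=d-1$, all vectors are independent Gaussian random TT vectors of rank $d-1$, and
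    $$
        \Var[\widehat{\trace}_\ell(A)]\le\frac{C\log^6d}{\ell^2}\trace(A)^2.
    $$
\end{itemize}
\end{theorem}

\begin{proof}
The statements on the vectors follow from the construction; in (b) we have $K_s\ge r$ for all $s$. For $A=0$ the estimator returns $0$. Break ties among singular vectors by a rule that is invariant under scaling. Multiplying $A$ by a positive number then multiplies all $X_S$ and $Y_S$ by this number and leaves all subspaces unchanged. We may thus assume $\trace(A)=1$.

Let $e_t=\EE\,\Err(X^{(t)})$. By \eqref{eq:weights} and $\|A_S\|_F\le1$, we have $e_0\le2e^7$. The rank assumption of Proposition~\ref{prop:round} holds in every round by induction. Applying the proposition conditionally on $X^{(t-1)}$ gives
$$
    e_t\le\tfrac14e_{t-1}+C_1L^22^{-t},\qquad\text{and hence}\qquad e_t\le(2e^7+2C_1L^2)\,2^{-t}.
$$
The first $t_*+1$ rounds would use more than $\ell/2$ products, so $\ell\lesssim LM2^{t_*}$. It follows that $e_{t_*}\lesssim L^3M/\ell$.

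Conditionally on $X^{(t_*)}$, Lemma~\ref{lemma:moments} shows that $Y_\emptyset$ has mean $\trace(A)$ and variance at most $\sigma_\emptyset^2/m$. Since $w(\emptyset)=1$, inequality \eqref{eq:noise} gives $\sigma_\emptyset^2\lesssim\Err(X^{(t_*)})$. Therefore
$$
    \Var[\widehat{\trace}_\ell(A)]\lesssim\frac{e_{t_*}}\ell\lesssim\frac{L^3M}{\ell^2},
$$
and both bounds follow from \eqref{eq:LM}.
\end{proof}

\begin{corollary}
\label{cor:main}
Let $0<\eps,\delta\le1/2$. For every PSD matrix $A\in\R^{n^d\times n^d}$, the guarantee \eqref{eq:goal} is achieved with
$$
    \bigO\big(\eps^{-1}\log(1/\delta)\big)
$$
non-adaptive products with Gaussian random TT vectors of ranks at most $d-1$. With independent vectors of rank exactly $d-1$, it is achieved with $\bigO(\eps^{-1}\log^3(d)\log(1/\delta))$ products.
\end{corollary}

\begin{proof}
Take $\ell=\lceil2\sqrt C/\eps\rceil$ in Theorem~\ref{tm:main}(a), or $\ell=\lceil2\sqrt C\log^3(d)/\eps\rceil$ in (b). By Chebyshev's inequality, the error exceeds $\eps\trace(A)$ with probability at most $1/4$. By Hoeffding's inequality, the median of $k=\lceil8\log(1/\delta)\rceil$ independent runs fails with probability at most $e^{-k/8}\le\delta$.
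\end{proof}

\paragraph{Comparison with low-rank deflation.}
It was observed in \cite{BKO26} that Gaussian TT vectors of moderate rank admit no variance bound in terms of $\|A\|_F$ alone. The following variation of that argument shows that the rate of Theorem~\ref{tm:main} cannot be obtained from a sharper analysis of Hutch++ or Nystr\"om++.

\begin{proposition}
\label{prop:deflation}
Consider Hutch++ or Nystr\"om++ with an arbitrary sketch of $\ell_1\le n/2$ columns, and with $\ell_2$ further independent Gaussian random TT vectors of rank $\chi$ for the residual. For $A=e_1e_1^T\otimes\dots\otimes e_1e_1^T\otimes I_n$, the variance of the estimator is at least
$$
    \frac{d-1}{2\chi\ell_2}\trace(A)^2.
$$
\end{proposition}

\begin{proof}
Condition on the sketch $\Omega$. As $A$ is a projector, both methods apply the Girard--Hutchinson estimator to $A$ minus the projector onto the range of $A\Omega$. This residual has the form $B=e_1e_1^T\otimes\dots\otimes e_1e_1^T\otimes P$, where $P$ is a projector of rank at least $n/2=\trace(A)/2$. Averaging over the last core gives
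$$
    \EE_d[\omega^TB\omega]=\rank(P)\,\|z\|_2^2,\qquad
    z^T=\chi^{-(d-1)/2}\,\Omega^{[1]}_{:,1,:}\cdots\Omega^{[d-1]}_{:,1,:}.
$$
By rotational invariance, $\|z\|_2^2$ is distributed as a product of $d-1$ independent chi-squared variables with $\chi$ degrees of freedom, each divided by $\chi$. Its variance is $(1+2/\chi)^{d-1}-1\ge2(d-1)/\chi$. The claim follows from the law of total variance.
\end{proof}

For large $n$ and a root-mean-square error of $\eps\trace(A)$, these methods therefore need $\Omega(\eps^{-2})$ products at rank $d-1$. With $\bigO(\eps^{-1})$ products, they need rank $\Omega(d/\eps)$.

\section{Conclusions}

Restricting the test vectors to TT ranks at most $d-1$ does not affect the dependence of non-adaptive trace estimation on the accuracy. For every PSD matrix, $\bigO(\eps^{-1}\log(1/\delta))$ products suffice, independently of the tensor order and the mode size. The spectral-tail condition of \cite{BKO26} and the growth of the rank with $\eps^{-1}$ are thus limitations of low-rank deflation. They disappear once the partial traces of $A$ are approximated along with $A$ itself.

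The result concerns the number of products. The absolute constants in the proof are very large, and the algorithm maintains up to $d^{\bigO(\log\ell)}$ low-rank matrices, so we do not propose it as a practical method in its present form. It remains open whether the factor $\log^3d$ for vectors of uniform rank can be removed, and whether the dependence on $\delta$ can be improved to the bound $\bigO(\eps^{-1}\sqrt{\log(1/\delta)}+\log(1/\delta))$ known for unstructured vectors \cite{MMMW21}.

\begin{thebibliography}{99}

\bibitem{BV04}
S.~Boyd and L.~Vandenberghe.
\emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem{BKO26}
Z.~Bujanovi\'c, D.~Kressner, and H.~Oli\'c.
Stochastic trace estimation with tensor train random vectors. arXiv:2606.15679, 2026.

\bibitem{CEMT26}
C.~Cama\~no, E.~N. Epperly, R.~A. Meyer, and J.~A. Tropp.
Linear algebra at exponential scale via tensor network dimension reduction. arXiv:2606.15350, 2026.

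\bibitem{CDF26}
P.~Cazeaux, M.-S. Dupuy, and R.~Figueroa Justiniano.
Linear-scaling tensor train sketching. arXiv:2603.11009, 2026.

\bibitem{ChenEtAl23}
T.~Chen, R.~Chen, K.~Li, S.~Nzeuton, Y.~Pan, and Y.~Wang.
Faster randomized partial trace estimation. arXiv:2310.12364, 2023.

\bibitem{ChenCheng22}
T.~Chen and Y.-C. Cheng.
Numerical computation of the equilibrium-reduced density matrix for strongly coupled open quantum systems. arXiv:2204.08147, 2022.

\bibitem{Girard89}
D.~A. Girard.
A fast `Monte-Carlo cross-validation' procedure for large least squares problems with noisy data. \emph{Numer. Math.}, 56:1--23, 1989.

\bibitem{HMT11}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp.
Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.}, 53:217--288, 2011.

\bibitem{Halton62}
J.~H. Halton.
Sequential Monte Carlo. \emph{Proc. Cambridge Philos. Soc.}, 58:57--78, 1962.

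\bibitem{HardtPrice14}
M.~Hardt and E.~Price.
The noisy power method: A meta algorithm with applications. In \emph{Advances in Neural Information Processing Systems 27}, 2014.

\bibitem{Hoeffding48}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem{Hutchinson89}
M.~F. Hutchinson.
A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. \emph{Comm. Statist. Simulation Comput.}, 18:1059--1076, 1989.

\bibitem{MeyerAvron}
R.~A. Meyer and H.~Avron.
Hutchinson's estimator is bad at Kronecker-trace-estimation. arXiv:2309.04952, 2023.

\bibitem{MMMW21}
R.~A. Meyer, C.~Musco, C.~Musco, and D.~P. Woodruff.
Hutch++: Optimal stochastic trace estimation. In \emph{Symposium on Simplicity in Algorithms (SOSA)}, pages 142--155, 2021.

\bibitem{Oseledets11}
I.~V. Oseledets.
Tensor-train decomposition. \emph{SIAM J. Sci. Comput.}, 33:2295--2317, 2011.

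\bibitem{PCK22}
D.~Persson, A.~Cortinovis, and D.~Kressner.
Improved variants of the Hutch++ algorithm for trace estimation. \emph{SIAM J. Matrix Anal. Appl.}, 43:1162--1185, 2022.

\bibitem{RR20}
B.~Rakhshan and G.~Rabusseau.
Tensorized random projections. In \emph{International Conference on Artificial Intelligence and Statistics (AISTATS)}, 2020.

\bibitem{Uhlmann76}
A.~Uhlmann.
The ``transition probability'' in the state space of a $*$-algebra. \emph{Rep. Math. Phys.}, 9:273--279, 1976.

\end{thebibliography}

\end{document}
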